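# Learning Dense Random Sigmoid Belief Networks Without Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the weights in every layer of a deep, fully connected sigmoid belief network can be learned in polynomial time from samples of the bottom layer, in a regime where no hidden unit can be reliably decoded. The networks have any fixed depth, balanced biases, independent Gaussian weights with known variances of order $1/n$, and known widths of order $n$ that do not decrease from top to bottom. Their total squared weight is of order $n$. With high probability, the total squared error is polylogarithmic in $n$ if the widths grow by any constant factor, and at most $n^{1-c}$ otherwise. The algorithm inverts a mean field theory for fourth cumulants and never estimates a likelihood.

## 1. Introduction

A layered sigmoid belief network (Neal, 1992) explains data by a hierarchy of binary causes, of which only the lowest level is observed. The basic question about learning is whether the hierarchy can be found. If the data really come from such a network, can an efficient algorithm recover its weights, including those between hidden layers?

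The usual approach goes through inference. One estimates the hidden states behind each pattern and adjusts the weights to fit them. Saul, Jaakkola, and Jordan (1996) made this practical for dense networks by maximizing a mean field bound on the likelihood. The wake-sleep algorithm (Hinton, Dayan, Frey, & Neal, 1995) has a similar design. Saul et al. also observed that the bound favors networks with factorial posteriors, so its maximum need not lie at the true weights.

Existing guarantees for deep networks rely on special structure. Arora, Bhaskara, Ge, and Ma (2014) learn random networks with sparse connections and sparse activity. There, each hidden layer can be decoded from the one below and then treated as data. Mossel (2016) treats hierarchies that are trees. Dense generators have been learned when there is a single layer with Gaussian inputs (Wu, Dimakis, & Sanghavi, 2019), and when they are smoothed polynomial maps of few latent variables (Chen, Li, Li, & Zhang, 2023). For worst-case weights, there are statistical query lower bounds even for shallow generators (Chen, Li, & Li, 2022).

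In this paper we consider the networks for which mean field ideas were designed. Adjacent layers are fully connected and have comparable widths. Each unit is active half the time, and its input is a sum of many small terms. In these networks, a hidden unit remains uncertain even when every other unit is revealed.

We prove that at any fixed depth, with Gaussian weights, balanced biases and nondecreasing widths, all the weights can still be recovered to vanishing relative error in polynomial time. The layers may all have the same width, and the strength of the weights may be any positive constant. To our knowledge this is the first such guarantee for a deep, dense network whose hidden layers cannot be decoded. We also prove that for weak weights, maximizing the mean field bound over weak networks removes almost all the weight between hidden layers.

Our method applies mean field theory to the moments of the units. We show that the second and fourth cumulants obey a closed recursion from layer to layer, and that this recursion can be run backwards. Several ingredients have precedents. The recursion for covariances is familiar from kinetic Ising models and random neural networks (Mézard & Sakellariou, 2011; Pennington & Worah, 2017). Fourth cumulants are the standard tool for separating independent sources (Cardoso & Souloumiac, 1993; Frieze, Jerrum, & Kannan, 1996). Our sources are dependent, so we use the identity $x_i^2=1$ instead, as do van der Veen and Paulraj (1996) and Kueng and Tropp (2021). What is new is the recursion for fourth cumulants, whose error stays bounded as the network grows, and a way to invert it that is stable enough to repeat.

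The paper is arranged as follows. Section 2 defines the networks and states the main theorem. Section 3 derives the mean field equations. Section 4 turns them into a learning algorithm and compares it with maximization of the mean field bound. Section 5 discusses limitations. Supporting inequalities are collected in two appendices.

## 2. Sigmoid Belief Networks

Number the layers from $0$ at the top to $L\ge1$ at the bottom, with widths

$$n/A\le n_0\le n_1\le\dots\le n_L=n .$$

We call the network *expanding* if $n_\ell\ge(1+\eta)n_{\ell-1}$ for all $\ell$ and some constant $\eta>0$. The state of layer $\ell$ is $x^\ell\in\{-1,1\}^{n_\ell}$. The top layer is uniformly distributed. Given the layer above, the units of layer $\ell$ are independent, with

$$P(x^\ell_i=\pm1\mid x^{\ell-1})=\sigma(\pm2z^\ell_i),\qquad z^\ell=W_\ell\,x^{\ell-1},\tag{1}$$

where $\sigma(z)=1/(1+e^{-z})$. Thus $x_i^\ell$ has conditional mean $\tanh z_i^\ell$. Only $V=x^L$ is visible. The entries of $W_\ell$ are independent Gaussians with mean zero and variance $\beta_\ell^2/n_{\ell-1}$, where $\beta_\ell>0$.

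In the $\{0,1\}$ notation of Saul et al., eq. (1) has weights $J=4W$ and *balanced* biases $h_i=-\frac12\sum_jJ_{ij}$.

We hold $L$, $A$, $\eta$ and the $\beta_\ell$ fixed and take $n$ large. The positive constants $c$ and $C$ depend only on these parameters, can be computed from them, and may change between occurrences. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor, and $\circ$ for the entrywise product.

Permuting hidden units or reversing their signs does not affect the data. The error of an estimate is therefore

$$\mathcal E=\min_{\Pi}\sum_{\ell=1}^L\big\|\hat W_\ell-\Pi_\ell W_\ell\Pi_{\ell-1}^{T}\big\|_F^2,\tag{2}$$

where the $\Pi_\ell$ are signed permutations and $\Pi_L=I$. For comparison, $\|W_\ell\|_F^2$ is close to $\beta_\ell^2n_\ell$.

**Theorem 1.** *There is a randomized algorithm that takes the widths, the $\beta_\ell$ and $n^4$ independent samples of $V$, and runs in time $O(n^8)$.¹ With probability $1-O(1/\ln n)$ over the weights, the samples and its own choices, it returns weights satisfying*

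$$\mathcal E\le(\ln n)^{8L+3}\ \ \text{for expanding networks},\qquad \mathcal E\le n^{1-20^{-L}}\ \ \text{in general}.$$

*On the same event, the true and learned distributions of $V$ satisfy $\mathrm{KL}(P\|\hat P)\le C\mathcal E$.*

¹ We count real arithmetic operations, random draws and evaluations of elementary functions, and charge $O(p^3)$ to diagonalize a symmetric $p\times p$ matrix.

We use $\langle\cdot\rangle$ for averages over the units at fixed weights, and $\mathbb E$ for other averages. Odd moments vanish by symmetry. The covariance and fourth cumulant of a layer $x$ are

$$\Sigma_{ij}=\langle x_ix_j\rangle,\qquad K_{ijkl}=\langle x_ix_jx_kx_l\rangle-\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl}-\Sigma_{il}\Sigma_{jk}.$$

The fourth cumulant of $Rx$ is $R^{\otimes4}K$, obtained by applying the matrix $R$ to each index. Since $x_i^2=1$, for all $i,j,k$ we have

$$K_{iijk}=-2\Sigma_{ij}\Sigma_{ik}.\tag{3}$$

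Let $\mathcal G$ be the event that $\|W_\ell\|\le\kappa$ for all $\ell$, where $\kappa=3\sqrt A\max_\ell\beta_\ell$. It fails with probability at most $e^{-cn}$, by (B6) in appendix B. The next lemma is proved in appendix A.

**Lemma 1.** *Suppose the weight matrices above a layer $x$ have norm at most $\kappa$. Then for every vector $v$ and symmetric matrix $M$,*

$$cI\preceq\Sigma\preceq CI,\qquad \mathrm{Var}(x^TMx)\ge c\sum_{i\ne j}M_{ij}^2,\qquad \|K(v,\cdot,\cdot,\cdot)\|_F\le C|v|.\tag{4}$$

*If $\kappa\le1$, then also $\|\Sigma\|\le1+C_L\kappa^2$, where $C_L$ depends only on $L$.*

We can now see why the hidden layers cannot be decoded. Changing the input of a unit by $\Delta$ changes its distribution by at most $\Delta^2/2$ in KL divergence. Let $P'$ be the joint distribution with one hidden unit $x_j^\ell$ flipped. On $\mathcal G$, with $z^0=0$,

$$\mathrm{KL}(P\|P')\le2\langle z_j^\ell\tanh z_j^\ell\rangle+2\sum_i(W_{\ell+1})_{ij}^2\le C.$$

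The best guess of $x_j^\ell$ from all the other units errs with probability $\frac12\sum\min(P,P')$. By the inequality $\sum\min(P,P')\ge\frac12e^{-\mathrm{KL}}$ (Bretagnolle & Huber, 1979), this is at least a positive constant.

## 3. Mean Field Theory

In the simplest mean field picture, each input is Gaussian, and each unit is a linear amplifier with independent noise. This picture gives the right covariance. For the fourth cumulant it misses a term of leading order, because a unit's noise is tied to its input. We shall find that the missing term can be computed from the covariance of the unit's own layer.

Fix $\ell\ge1$ and write $\beta=\beta_\ell$. Let $g$ be a standard Gaussian, let $\mathrm{He}(u)=u^3-3u$, and define

$$a=\mathbb E[g\tanh\beta g]>0,\qquad b=\tfrac16\mathbb E[\mathrm{He}(g)\tanh\beta g],\qquad\lambda=-\frac{3b}{a^3},\qquad R=\frac a\beta W_\ell .$$

For a symmetric matrix $X$, let $\Phi(X)$ be the symmetric tensor with quartic form

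$$\Phi(X)(v,v,v,v)=-2\sum_i\left(v_i^4+4v_i^3t_i+6v_i^2t_i^2+4\lambda v_it_i^3\right),\qquad t=(X-I)v.\tag{5}$$

**Theorem 2.** *The cumulants of adjacent layers obey the mean field equations*

$$\Sigma_\ell=R\,\Sigma_{\ell-1}R^T+(1-a^2)I+\Delta_2,\tag{6}$$

$$K_\ell=R^{\otimes4}K_{\ell-1}+\Phi(\Sigma_\ell)+\Delta_4,\tag{7}$$

*where*

$$\mathbb E\Big[1_{\mathcal G}\Big(\|\Delta_2\|_F^2+\|\Delta_4\|_F^2+\|\Sigma_\ell\circ\Sigma_\ell-I\|_F^2\Big)\Big]\le C.\tag{8}$$

The squared errors in all $n_\ell^4$ entries thus add up to a constant, whereas $\|K_\ell\|_F^2\ge4n_\ell$. The rest of this section proves the theorem.

**Overlaps.** Expand $\tanh\beta u=\sum_{p\text{ odd}}a_ph_p(u)$ in orthonormal Hermite polynomials. The first two terms are $au+b\,\mathrm{He}(u)$, and $\sum a_p^2\le1$. For jointly Gaussian standard variables $u,u'$ with correlation $q$,

$$\mathbb E\,h_p(u)h_{p'}(u')=q^p\ \text{ if }p=p',\qquad\text{and }0\text{ otherwise}.\tag{9}$$

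Draw two independent configurations from the same random network, and let $q_\ell=x^\ell\cdot x'^\ell/n_\ell$. Given the layers above, and averaging over $W_\ell$, the products $x_i^\ell x_i'^\ell$ are independent signs with mean $f(q_{\ell-1})$, where $f(q)=\sum a_p^2q^p$. Note that $|f(q)|\le|q|$ and $|f(q)-a^2q|\le|q|^3$.

Put $Y=\sqrt n\,q_{\ell-1}$. Conditionally on $Y$, the first three cumulants of $\sqrt n\,q_\ell$ are

$$a^2Y+O(|Y|^3/n),\qquad n/n_\ell+O(Y^2/n),\qquad O(|Y|/n),$$

and each higher cumulant is $O(1/n)$. The same holds at the top layer with $Y=0$. Moments are polynomials in cumulants. By induction, each moment of $\sqrt n\,q_\ell$ is therefore within $O(1/n)$ of the corresponding moment of one centered Gaussian of bounded variance. In every layer, then,

$$\mathbb E\langle q^{2p}\rangle=O(n^{-p}),\qquad \mathbb E\langle q^6\rangle=15\big(\mathbb E\langle q^2\rangle\big)^3+O(n^{-4}).\tag{10}$$

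**Sixth moments.** From now on, write $x=x^{\ell-1}$, $y=x^\ell$, $d=n_{\ell-1}$, $\Sigma=\Sigma_{\ell-1}$ and $K=K_{\ell-1}$. Let $\mathcal G'$ be the event that the weight matrices above $x$ have norm at most $\kappa$. It is independent of $W_\ell$.

Let $M_p=\langle x^{\otimes p}\rangle$, and let $G_p$ be the same moment for a Gaussian with covariance $\Sigma$. On $\mathcal G'$, eq. (4) gives $\|M_4-G_4\|_F^2=\|K\|_F^2\le Cn$. For $p=6$ we have $\|M_6\|_F^2=d^6\langle q^6\rangle$. Also, by Jensen's inequality and Wick's formula,

$$M_6\cdot G_6=15\langle(x^T\Sigma x)^3\rangle\ge15(\mathrm{tr}\,\Sigma^2)^3,$$

$$\|G_6\|_F^2=15\left[(\mathrm{tr}\,\Sigma^2)^3+6\,\mathrm{tr}\,\Sigma^2\,\mathrm{tr}\,\Sigma^4+8\,\mathrm{tr}\,\Sigma^6\right].$$

Since $\mathrm{tr}\,\Sigma^2=d^2\langle q^2\rangle$, it follows on $\mathcal G'$ that

$$\|M_6-G_6\|_F^2\le d^6\big(\langle q^6\rangle-15\langle q^2\rangle^3\big)+Cn^2.$$

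Average this over the weights, using $\mathbb E[\langle q^2\rangle^3]\ge(\mathbb E\langle q^2\rangle)^3$ and eq. (10). The complement of $\mathcal G'$ contributes an exponentially small amount, so

$$\mathbb E\big[1_{\mathcal G'}\|M_6-G_6\|_F^2\big]\le Cn^2.\tag{11}$$

**Distinct indices.** Write the $i$th input as $\beta u_i$, where $u_i=\gamma_i\cdot x/\sqrt d$ and the $\gamma_i$ are independent standard Gaussian vectors. Put

$$U_{ij}=\langle u_iu_j\rangle=\gamma_i^T\Sigma\gamma_j/d,\qquad\delta_i=U_{ii}-1.$$

Given upper weights in $\mathcal G'$, the variables $\delta_i$ and $U_{ij}$ for $i\ne j$ are centered Gaussian quadratic forms. Their $L^p$ norms are $O(n^{-1/2})$ for each fixed $p$. We write $O_2(t)$ for a variable whose second moment on $\mathcal G'$ is $O(t^2)$.

Let $i,j,k,l$ be distinct. Moments of these units are averages of products of $\tanh\beta u$. Because $|x|^2=d$ exactly, each $u_i$ is a standard Gaussian for every fixed $x$. We may therefore expand each factor in Hermite polynomials and apply eq. (9). For even $p$, the terms of total degree at least $p$ together have second moment at most $\langle q^p\rangle$ over the $\gamma$'s. Hence, by eq. (10),

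$$\langle y_iy_j\rangle=a^2U_{ij}+ab\big(\langle\mathrm{He}(u_i)u_j\rangle+\langle u_i\mathrm{He}(u_j)\rangle\big)+O_2(n^{-3/2}),\tag{12}$$

$$\langle y_iy_jy_ky_l\rangle=a^4\langle u_iu_ju_ku_l\rangle+a^3b\sum\nolimits^*\langle\mathrm{He}(u_i)u_ju_ku_l\rangle+O_2(n^{-2}),\tag{13}$$

where $\sum^*$ runs over the four choices of the distinguished index.

Next write $\mathrm{He}(u_i)=u_i^3-3u_i|x|^2/d$, which is homogeneous in $x$. The averages containing $\mathrm{He}$ are then linear in $M_4$ or $M_6$. Replace these tensors by $G_4$ and $G_6$. By Hermite orthogonality, the changes have second moments $6\|K\|_F^2/d^4$ and $6\|M_6-G_6\|_F^2/d^6$ over the $\gamma$'s. By eqs. (4) and (11), the changes are $O_2(n^{-3/2})$ and $O_2(n^{-2})$.

The Gaussian averages follow from Wick's formula. With $w=U_{ij}U_{kl}+U_{ik}U_{jl}+U_{il}U_{jk}$, we obtain

$$\langle\mathrm{He}(u_i)u_j\rangle=3\delta_iU_{ij}+O_2(n^{-3/2}),\tag{14}$$

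$$\langle\mathrm{He}(u_i)u_ju_ku_l\rangle=6U_{ij}U_{ik}U_{il}+3\delta_iw+O_2(n^{-2}).\tag{15}$$

Here we used $\mathrm{tr}\,\Sigma=d$. Pairings that separate the two factors of $|x|^2$ contain a factor such as $\gamma_i^T\Sigma^2\gamma_j/d^2$, of order $n^{-3/2}$, and are absorbed in the remainders.

Eqs. (12) and (14) give

$$\langle y_iy_j\rangle=\big(a^2+3ab(\delta_i+\delta_j)\big)U_{ij}+O_2(n^{-3/2}).\tag{16}$$

The off-diagonal entries of $\Delta_2$ are thus $O_2(1/n)$, and its diagonal entries are $-a^2\delta_i$. This bounds the first term in eq. (8). The third term is bounded because $\langle y_iy_j\rangle^4\le8U_{ij}^4+8(\Delta_2)_{ij}^2$, as one sees by treating $|(\Delta_2)_{ij}|\le1$ and $|(\Delta_2)_{ij}|>1$ separately.

Now multiply eq. (16) by its counterpart for $k,l$. Given the upper weights, the two factors are independent. Both $\langle y_ky_l\rangle$ and the leading term of eq. (16) have conditional second moment $O(1/n)$; for the former, this moment is at most $\langle q^2\rangle$. So the remainders contribute $O_2(n^{-2})$, and the three pair products sum to

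$$a^4w+3a^3b(\delta_i+\delta_j+\delta_k+\delta_l)w+O_2(n^{-2}).$$

When we subtract this from eq. (13) and use eq. (15), the terms in $\delta$ cancel:

$$(K_\ell)_{ijkl}=(R^{\otimes4}K)_{ijkl}+6a^3b\sum\nolimits^*U_{ij}U_{ik}U_{il}+O_2(n^{-2}).\tag{17}$$

The middle term becomes $\Phi(\Sigma_\ell)_{ijkl}$ if $a^2U$ is replaced by $\Sigma_\ell$. On $\mathcal G$, the rows of both matrices have bounded length. The squared changes therefore sum to at most $C\|\Delta_2\|_F^2$. There are at most $n^4$ remainders in eq. (17), so entries with distinct indices contribute $O(1)$ to eq. (8).

**Repeated indices.** Here $K_\ell$ is given exactly by eq. (3). The first three terms of eq. (5) reproduce these values, except that entries of type $iijj$ are counted twice. The last term of eq. (5) adds products $(\Sigma_\ell)_{ij}^2(\Sigma_\ell)_{jk}$ with $i,k\ne j$. On $\mathcal G$, the squares of all these discrepancies sum to at most $C\sum_{i\ne j}(\Sigma_\ell)_{ij}^4$, which we have already bounded.

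It remains to show that $R^{\otimes4}K$ is negligible on these entries. Each entry is $a^4d^{-2}K(\gamma_i,\gamma_j,\gamma_k,\gamma_l)$. Its Hermite components of degrees four, two and zero in the $\gamma$'s are controlled by $K$ and its single and double traces. By eq. (3), these traces are $-2\Sigma^2$ and $-2\,\mathrm{tr}\,\Sigma^2$. The first two components are therefore $O_2(n^{-3/2})$, and they occur in $O(n^3)$ entries. The last is $O(1/n)$, and it occurs only in the $O(n^2)$ entries whose indices coincide in pairs. The total contribution is again $O(1)$. ∎

## 4. Learning

Suppose we know the cumulants of one layer. Eqs. (6) and (7) then give the cumulants of $Rx$, a noiseless linear image of the layer above. If we can extract $R$ and the cumulants of $x$ from these, we can repeat the procedure one level higher.

The difficulty is stability. Each unit contributes a term of norm about one to $K$, and our errors are larger than that. We need a method whose total error is controlled by the total error in its input.

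By (B6), with probability $1-O(1/n)$ the matrix $R$ of every layer has the following property.

> (S) For each $\zeta\ge n^{-1/4}$, at most $C\zeta n$ singular values of $R$ lie below $\zeta$. In the expanding case, none lies below $c$.

**Proposition 1.** *Let $n/A\le d\le m\le n$ and $\ln n\le r\le\sqrt n$. Let $x\in\{-1,1\}^d$ be symmetrically distributed, satisfy eq. (4), and have $\|\Sigma\circ\Sigma-I\|_F\le r$. Let $R$ be an $m\times d$ matrix with $\|R\|\le C$ and property (S). Define*

$$\bar r=r\ \ \text{in the expanding case},\qquad\bar r=\sqrt n\,(r/\sqrt n)^{1/18}\ \ \text{otherwise}.$$

*Suppose we are given symmetric estimates $\hat T_2$ and $\hat T_4$ of $R\Sigma R^T$ and $R^{\otimes4}K$, with errors at most $Cr$. In time $O(n^6)$, and with probability $1-O(1/\ln n)$, we can compute estimates of*

$$R\Pi^T,\qquad\Pi\Sigma\Pi^T,\qquad\Pi^{\otimes4}K$$

*with errors at most $\bar r\ln^4n$, for some signed permutation $\Pi$. The last two estimates are symmetric, and the covariance estimate has norm at most $C$. All errors are measured in $\|\cdot\|_F$.*

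We give the algorithm and its analysis together, in four steps.

**Step 1: whitening.** Keep the $d$ largest eigenvalues of $\hat T_2$, clip them to $[0,C]$, and write the result as $\hat B\hat B^T$ with $\hat B$ of size $m\times d$. This is the nearest matrix to $\hat T_2$ in a set that contains $R\Sigma R^T$, so its error is at most $Cr$.

By (B2), there is an orthogonal matrix $\Omega$ such that $B=R\Sigma^{1/2}\Omega^T$ satisfies

$$\|\hat B-B\|_F\le Cr\ \ \text{(expanding)},\qquad\|\hat B-B\|_F^2\le Cr\sqrt n\ \ \text{(in general)}.\tag{18}$$

Put $\Theta=\Omega\Sigma^{1/2}$ and $\tilde x=\Theta^{-T}x$. Then $\tilde x$ has identity covariance and $Rx=B\tilde x$. Its fourth cumulant $\tilde K$ also obeys the last bound in eq. (4).

Let $\hat B^+$ be the pseudoinverse of $\hat B$ with singular values below $\zeta\le1$ discarded. Our estimate of $\tilde K$ is $K^\sharp=(\hat B^+)^{\otimes4}\hat T_4$. If $B$ has $\nu$ singular values below $2\zeta$, then by (B3) we discard at most $\nu+\|\hat B-B\|_F^2/\zeta^2$. Comparing both tensors with $(\hat B^+\hat B)^{\otimes4}\tilde K$ and using (B5), we find

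$$\|K^\sharp-\tilde K\|_F\le C\zeta^{-4}\big(r+\|\hat B-B\|_F\big)+C\sqrt\nu.\tag{19}$$

In the expanding case, take $\zeta$ to be a small constant, so that $\nu=0$. Otherwise take $\zeta=(r/\sqrt n)^{1/9}$, so that $\nu\le C\zeta n$. In both cases $\hat B$ and $K^\sharp$ have errors at most $C\bar r$.

**Step 2: constant quadratic forms.** On symmetric $d\times d$ matrices, consider the linear operator

$$\mathcal V(M)=2M+\tilde K(M,\cdot,\cdot).$$

Its quadratic form is $\mathrm{Var}(\tilde x^TM\tilde x)$. Since $x_i^2=1$, this variance vanishes when $M=\Theta D\Theta^T$ with $D$ diagonal. By eq. (4), these matrices make up the whole kernel, and every other eigenvalue is at least a constant $c_0>0$.

The projection onto the kernel is therefore $\mathcal P=\phi(\mathcal V)$, where $\phi(t)=\max(0,1-|t|/c_0)$. Define $\hat{\mathcal P}$ in the same way from $K^\sharp$. By (B1),

$$\|\hat{\mathcal P}-\mathcal P\|_F\le C\bar r.\tag{20}$$

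**Step 3: commuting matrices.** Let $G$ be a standard Gaussian element of the space of symmetric matrices. The matrices $\theta_i\theta_i^T$, formed from the columns of $\Theta$, have Gram matrix $\Sigma\circ\Sigma$. Hence

$$\mathcal PG=\Theta\,\mathrm{diag}(g)\,\Theta^T,\qquad g\sim N(0,\Lambda),\qquad\Lambda=(\Sigma\circ\Sigma)^{-1}.$$

It follows that $\mathbb E(\mathcal PG)^2=\Theta(\Sigma\circ\Lambda)\Theta^T$. By (B4), both this matrix and $\Lambda$ have their spectra in $[c,C]$. Also $\|\Sigma\circ\Lambda-I\|_F\le\|\Lambda-I\|_F\le Cr$. By (B1), the square root of $\mathbb E(\mathcal PG)^2$ is within $Cr$ of

$$\Psi=(\Theta\Theta^T)^{1/2},\qquad\text{which satisfies }\Theta=\Psi\Omega.$$

We can write $\mathbb E(\mathcal PG)^2=X^TX$, where $X$ stacks the images under $\mathcal P$ of an orthonormal basis. The same formula computes $\mathbb E(\hat{\mathcal P}G)^2$. Let $\hat\Psi$ be the square root of the latter, with eigenvalues clipped to an interval $[c,C]$ containing the spectrum of $\Psi$. Eq. (20) and (B1) give $\|\hat\Psi-\Psi\|_F\le C\bar r$.

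Now define

$$N=\Psi^{-1}(\mathcal PG)\Psi^{-1}=\Omega\,\mathrm{diag}(g)\,\Omega^T,\qquad\hat N=\hat\Psi^{-1}(\hat{\mathcal P}G)\hat\Psi^{-1}.$$

Change one factor at a time, starting with the middle one. Eq. (20) and the bound $\|\mathbb E(\mathcal PG)^2\|\le C$ give

$$\mathbb E\|\hat N-N\|_F^2\le C\bar r^2.\tag{21}$$

We can thus sample approximations to random matrices whose common eigenvectors are the columns $o_1,\dots,o_d$ of $\Omega$.

**Step 4: the common eigenvectors.** The error in eq. (21) is much larger than the spacing of the eigenvalues, so diagonalizing a single $\hat N$ is not enough.² Instead, draw $\tau=\lceil\ln^2n\rceil$ independent copies $\hat N_1,\dots,\hat N_\tau$.

A *trial* starts from a uniformly chosen coordinate vector $v$. For $t=1,\dots,\tau$, it replaces $v$ by either $\cos(\hat N_t)v$ or $\sin(\hat N_t)v$, with probabilities equal to their squared lengths, and then normalizes. We perform $d\tau$ independent trials with the same matrices.

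² The procedure that follows is modeled on the collapse of a quantum state under repeated commuting measurements (Bauer & Bernard, 2011). For other robust methods of finding orthogonal components, see Ma, Shi, and Steurer (2016) and Schramm and Steurer (2017).

For a string $s$ of choices, let $\hat X_s$ be the corresponding product of sines and cosines. The same product for the exact matrices is

$$X_s=\sum_i\xi_i(s)\,o_io_i^T,\qquad\text{where }\sum_s\xi_i(s)^2=1.$$

The map $X\mapsto(\cos(\hat N_t)X,\sin(\hat N_t)X)$ preserves Euclidean norms, and $\sum_sX_sX_s^T=I$ for strings of each length. By (B1), step $t$ therefore increases $(\sum_s\|\hat X_s-X_s\|_F^2)^{1/2}$ by at most $\sqrt2\|\hat N_t-N_t\|_F$.

For a string of full length, choose a *label* $i(s)$ maximizing $|\xi_i(s)|$. Let $Y_s$ be that single term of $X_s$. Then

$$\sum_s\|X_s-Y_s\|_F^2\le\sum_{i\ne j}\sum_s|\xi_i(s)\xi_j(s)|=\sum_{i\ne j}\prod_{t=1}^\tau\big(|\cos g^t_i\cos g^t_j|+|\sin g^t_i\sin g^t_j|\big).$$

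Each factor is at most one. Its mean is at most $1-c$, because the covariance of $(g_i^t,g_j^t)$ lies between $cI$ and $CI$. The right side thus has mean at most $n^2(1-c)^\tau\le1$. Altogether,

$$Z=\sum_s\Big(\|\hat X_s-X_s\|_F^2+\|X_s-Y_s\|_F^2\Big)\qquad\text{has}\qquad\mathbb EZ\le C\tau^2\bar r^2.\tag{22}$$

Fix the matrices. A trial starts at $e_j$ and follows $s$ with probability $|\hat X_se_j|^2/d$. Its output is then the unit vector along $\hat X_se_j$. Define its *error* as the distance from the output to the nearer of $\pm o_{i(s)}$. Since $Y_se_j$ is a multiple of $o_{i(s)}$, the squared error is at most $2|(\hat X_s-Y_s)e_j|^2/|\hat X_se_j|^2$. Its mean is therefore at most $4Z/d$.

Nearly every label also occurs. Label $i$ has probability $d^{-1}\sum_{i(s)=i}\|\hat X_s\|_F^2$. If $\hat X_s$ is replaced by $Y_s$, these sums fall short of one by amounts that total at most $Z$. By the triangle inequality, all but $CZ$ labels have probability at least $1/(4d)$. Each such label is missed by all the trials with probability at most $e^{-\tau/4}$.

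Let $F$ be the total squared error of the trials plus the number of missed labels. We have shown that $\mathbb EF\le C\tau^3\bar r^2$. Hence $F\le\bar r^2\ln^7n$ with probability $1-O(1/\ln n)$.

Now scan the outputs, keeping a vector if its inner product with every vector already kept is less than $1/2$ in absolute value. Call an output *accurate* if its error is at most $1/10$. At most $100F$ outputs are inaccurate. Two accurate outputs exclude each other exactly when they have the same label. An inaccurate output $v$ can exclude an accurate one with label $i$ only if $|v\cdot o_i|\ge0.4$, which holds for at most six labels. So all but $CF$ labels have exactly one accurate representative among the kept vectors, and at most $100F$ other vectors are kept.

Trim the list, or pad it with arbitrary unit vectors, to obtain $d$ columns. Let $\hat\Omega$ be the nearest orthogonal matrix. Then $\|\hat\Omega-\Omega\Pi^T\|_F^2\le CF$ for some signed permutation $\Pi$.

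Finally, set $\hat\Theta=\hat\Psi\hat\Omega$ and return

$$\hat R=\hat B\hat\Psi^{-1}\hat\Omega,\qquad\hat\Sigma=\hat\Theta^T\hat\Theta,\qquad\hat K=(\hat\Theta^T)^{\otimes4}K^\sharp.\tag{23}$$

The exact quantities obey the same formulas, and all the matrices involved have bounded norm. With (B5), the errors are at most $C(\bar r+\sqrt F)\le\bar r\ln^4n$. The most expensive operation is the diagonalization in step 2, which takes time $O(n^6)$. This proves Proposition 1. ∎

**Proof of Theorem 1.** By Theorem 2 and Markov's inequality, the following hold together with probability $1-O(1/\ln^2n)$: the event $\mathcal G$, property (S), and a bound of $\ln n$ on each norm in eq. (8), in every layer. At the top, $\Sigma_0=I$.

Form the empirical estimates of $\Sigma_L$ and $K_L$, which takes time $O(n^8)$. Each entry has mean squared error $O(n^{-4})$. Both errors are thus at most $r_L=\ln n$ with probability $1-O(1/\ln^2n)$. Clip the eigenvalues of the estimated covariance to $[0,C]$.

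Suppose we have estimates $\hat\Sigma_\ell$ and $\hat K_\ell$, with errors at most $r_\ell$ and $\|\hat\Sigma_\ell\|\le C$, for some signed relabeling of layer $\ell$. All our equations and bounds respect such relabelings. Set

$$\hat T_2=\hat\Sigma_\ell-(1-a^2)I,\qquad\hat T_4=\hat K_\ell-\Phi(\hat\Sigma_\ell).\tag{24}$$

The map $\Phi$ is Lipschitz in $\|\cdot\|_F$ on matrices of bounded norm. Indeed, $\Phi(X)$ consists of a bounded number of sums over $i$ of tensor products of $e_i$ and $(X-I)e_i$. In each sum $e_i$ occupies some fixed position, so terms with different $i$ are orthogonal.

By eqs. (6) and (7), the inputs in eq. (24) therefore have errors at most $Cr_\ell$. Proposition 1 returns $\hat W_\ell=(\beta_\ell/a)\hat R$, together with estimates for layer $\ell-1$ whose errors are at most $r_{\ell-1}=\bar r_\ell\ln^4n$. After $L$ rounds, $\mathcal E\le Cr_0^2$.

In the expanding case, $r_0=(\ln n)^{4L+1}$. In general, $r_0^2\le n^{1-18^{-L}}\ln^{10}n$. In both cases every $r_\ell$ lies in $[\ln n,\sqrt n]$, as required, and the bounds on $\mathcal E$ follow.

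For the last assertion, relabel the layers as in eq. (2) and put $D_\ell=\hat W_\ell-W_\ell$. By the chain rule, the KL divergence between the joint distributions is at most $\frac12\sum_\ell\mathrm{tr}(D_\ell\Sigma_{\ell-1}D_\ell^T)\le C\mathcal E$. Passing to the visible layer can only decrease it. ∎

**Comparison with the mean field bound.** Let $\mathcal L_V(W')$ be the best lower bound on $\ln P(V)$ obtained from a factorized distribution over the hidden units, in a balanced network with the same widths and weights $W'$. The network with no weights has $\mathcal L_V(0)=-n\ln2$.

**Proposition 2.** *Suppose $\|W_\ell\|\le\kappa$ and $\|W'_\ell\|\le\kappa$ for all $\ell$, where $\kappa\le1/8$. Averaging over data generated by $W$, we have*

$$\langle\mathcal L_V(W')\rangle\le-n\ln2-\frac12\sum_{\ell<L}\|W'_\ell\|_F^2+C_L\kappa^3n.\tag{25}$$

To prove this, let $\mu=(\mu^0,\dots,\mu^{L-1})$ be the hidden means under a factorized distribution $Q$, and put $\mu^L=V$. A unit with mean $\mu_i$ has entropy at most $\ln2-\mu_i^2/2$. The bound given by $Q$ therefore exceeds $-n\ln2$ by at most

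$$\sum_{\ell=1}^L\mu^\ell\cdot W'_\ell\mu^{\ell-1}-\frac12|\mu|^2-\sum_{\ell,i}\mathbb E_Q\ln\cosh z_i^\ell.$$

Write an input as $z=\bar z+\chi$, where $\chi$ has mean zero. Taylor's theorem and $\mathrm{sech}^2z\ge1-z^2$ give

$$\mathbb E_Q\ln\cosh z\ge\tfrac12\mathbb E_Q\chi^2-\bar z^2\,\mathbb E_Q\chi^2-\mathbb E_Q\chi^4.$$

Here $\mathbb E_Q\chi^2\le\kappa^2$ and $\mathbb E_Q\chi^4\le7\kappa^4$. Within layer $\ell$, we also have $\sum\bar z^2\le\kappa^2|\mu^{\ell-1}|^2$ and $\sum\mathbb E_Q\chi^2\ge\|W'_\ell\|_F^2-\kappa^2|\mu^{\ell-1}|^2$. The bilinear terms between hidden layers total at most $\kappa|\mu|^2$. The excess is thus at most

$$V\cdot W'_L\mu^{L-1}-\frac{1-3\kappa}2|\mu|^2-\frac12\sum_{\ell=1}^L\|W'_\ell\|_F^2+7L\kappa^4n.$$

The first two terms sum to at most $|W_L'^TV|^2/(2-6\kappa)$. By Lemma 1, this averages to at most $\frac12\|W'_L\|_F^2+C_L\kappa^3n$, which proves eq. (25). ∎

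Now take $L\ge2$ and let all the $\beta_\ell$ equal a sufficiently small constant $\beta$. The true network has squared weight of order $\beta^2n$ between hidden layers. By eq. (25), it scores below the empty network by an amount of order $n$. Moreover, any maximizer of the average bound over $\|W'_\ell\|\le\kappa$ has only $O(\beta^3n)$ squared weight between hidden layers. The same conclusions hold for the tractable bound of Saul et al., which is at most $\mathcal L_V$ and is exact at zero weights. In this setting, the regularizing effect they described removes almost all of the upper network. Theorem 1 recovers that network from the same data.

## 5. Discussion

We have shown that in balanced Gaussian networks of fixed depth and nondecreasing width, learning does not require inference. Individual patterns leave the hidden units uncertain, but the population of patterns determines their low-order cumulants to high relative accuracy. These cumulants can be passed upward in place of samples.

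The result has several limits. The error in Theorem 1 includes the error of the mean field equations, so our bound does not tend to zero with more data at fixed $n$. In particular, we have not proved learning in total variation. The constants deteriorate with depth, as does the exponent when the widths are equal. We have not tried to make the sample size or running time practical.

Three extensions seem most worthwhile. General biases would introduce third cumulants and a separate gain for each unit. A hidden layer wider than the one below it would require a substitute for whitening. Finally, one could use our estimate to initialize a local method that converges to the exact weights. Proposition 2 shows that the factorized bound is not in general a suitable objective for that last stage.

## Appendix A. Variance Bounds

We prove Lemma 1. For a function $F$ of one layer, let $\partial_iF$ be half the difference between its values at $x_i=1$ and $x_i=-1$. We first establish

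$$\mathrm{Var}\,F\le p_\ell\sum_i\langle(\partial_iF)^2\rangle\tag{26}$$

for constants $p_\ell$. For independent units, the Efron–Stein inequality gives this with constant one. In particular $p_0=1$.

Let $y$ be layer $\ell$, let $x$ be the layer above, and put $z=Wx$. Flipping $x_j$ changes $z_i$ by $\Delta_{ij}=-2W_{ij}x_j$. It multiplies the conditional probability of $y$ by

$$\rho_j=\prod_i(1+\alpha_{ij}\chi_i),\qquad\chi_i=(y_i-\tanh z_i)\cosh z_i,\qquad\alpha_{ij}=\frac{\sinh\Delta_{ij}}{\cosh(z_i+\Delta_{ij})}.$$

Given $x$, the $\chi_i$ are independent with mean zero and variance one.

Since $|\Delta_{ij}|\le2\kappa$, we have $\alpha_{ij}=\Delta_{ij}\,\mathrm{sech}\,z_i+O(W_{ij}^2)$. The matrix $(W_{ij}^2)$ has row and column sums at most $\kappa^2$. Hence $\|\alpha\|\le C\kappa$, where $C$ is absolute if $\kappa\le1$. Expanding the products gives, for any vector $v$,

$$\mathrm{Var}\Big(\sum_jv_j\rho_j\,\Big|\,x\Big)\le\sum_{p\ge1}\frac{v^T(\alpha^T\alpha)^{\circ p}v}{p!}\le\big(e^{\|\alpha\|^2}-1\big)|v|^2.$$

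Let $\bar F(x)=\langle F(y)\mid x\rangle$. Flipping $x_j$ changes $\bar F$ by $\mathrm{Cov}(F,\rho_j\mid x)$. The last display and the Cauchy–Schwarz inequality therefore give

$$\sum_j(\partial_j\bar F)^2\le\big(e^{C\kappa^2}-1\big)\mathrm{Var}(F\mid x).$$

Apply the law of total variance, using induction for $\bar F$ and the Efron–Stein inequality for $\mathrm{Var}(F\mid x)$. This proves eq. (26) with $p_\ell=1+p_{\ell-1}(e^{C\kappa^2}-1)$. Taking $F$ linear gives both upper bounds on $\Sigma$.

For the lower bounds, note that $\langle z_i^2\rangle\le C$. The conditional variance of $y_i$ is $\mathrm{sech}^2z_i\ge e^{-z_i^2}$. By Jensen's inequality, both $\langle\mathrm{sech}^2z_i\rangle$ and $\langle\mathrm{sech}^2z_i\,\mathrm{sech}^2z_j\rangle$ are at least $c$. The first bound gives $\Sigma\succeq cI$. Keeping only the terms $\chi_i\chi_j$ in the conditional expansion of $y^TMy$ gives

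$$\mathrm{Var}(y^TMy)\ge4\sum_{i<j}M_{ij}^2\langle\mathrm{sech}^2z_i\,\mathrm{sech}^2z_j\rangle,$$

which is the second bound in eq. (4). The top layer is covered by taking $z=0$.

For the last bound, consider any layer $x$. Let $T$ be the restriction of $K(v,\cdot,\cdot,\cdot)$ to triples of distinct indices, and let $T_k$ be its $k$th matrix slice. Put

$$F(x)=\sum_{ijk}T_{ijk}(x_ix_jx_k-3\Sigma_{ij}x_k).$$

Then $\|T\|_F^2=\langle(v\cdot x)F\rangle$ and $\partial_kF=3(x^TT_kx-\langle x^TT_kx\rangle)$. Two applications of eq. (26) give

$$\mathrm{Var}\,F\le C\sum_k\langle|T_kx|^2\rangle\le C\|T\|_F^2.$$

By the Cauchy–Schwarz inequality, $\|T\|_F\le C|v|$. The remaining entries are $-2(\Sigma v)_i\Sigma_{ij}$ by eq. (3), and their squares sum to at most $C|v|^2$. ∎

## Appendix B. Matrix Inequalities

**(B1)** Let $X,Y$ be symmetric, and let $\phi$ have Lipschitz constant $k$ on an interval containing their spectra. Then $\|\phi(X)-\phi(Y)\|_F\le k\|X-Y\|_F$. This follows by taking matrix elements between eigenvectors of $X$ and eigenvectors of $Y$. For rectangular $X,Y$, applying it with $\phi(t)=|t|$ to their symmetric dilations gives the inequality of Araki and Yamagami (1981):

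$$\|(X^TX)^{1/2}-(Y^TY)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F.$$

**(B2)** Let $X,Y$ be $m\times d$ with $d\le m$. Put $E=XX^T-YY^T$, and let $s$ be the least singular value of $Y$. Then

$$\min_{\Omega\text{ orthogonal}}\|X-Y\Omega^T\|_F^2\le\min\big(\sqrt m\,\|E\|_F,\ 2\|E\|_F^2/s^2\big).$$

The second bound follows from Lemma 5.4 of Tu, Boczar, Simchowitz, Soltanolkotabi, and Recht (2016).

For the first, let $X_0=(XX^T)^{1/2}$ and $Y_0=(YY^T)^{1/2}$, and write $\|\cdot\|_*$ for the trace norm. The left side equals $\|X_0\|_F^2+\|Y_0\|_F^2-2\|X_0Y_0\|_*$, which is at most $\|X_0-Y_0\|_F^2$. The inequality of Powers and Størmer (1970) bounds this by $\|E\|_*\le\sqrt m\,\|E\|_F$.

**(B3)** Ordered singular values satisfy $\sum_i(s_i(X)-s_i(Y))^2\le\|X-Y\|_F^2$ (Mirsky, 1960).

**(B4)** If $X\succeq0$ has unit diagonal and $cI\preceq Y\preceq CI$, then $cI\preceq X\circ Y\preceq CI$. This follows from the Schur product theorem.

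**(B5)** Suppose a symmetric tensor $K$ satisfies the last bound in eq. (4), and $X,Y$ have bounded norm. Then $\|X^{\otimes4}K-Y^{\otimes4}K\|_F\le C\|X-Y\|_F$. To see this, change one factor at a time and apply eq. (4) to each row of $X-Y$.

**(B6)** Let $\Gamma$ be an $m\times d$ standard Gaussian matrix with $d\le m$. Its singular values lie between $\sqrt m-\sqrt d-t$ and $\sqrt m+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). This gives the probability of $\mathcal G$ and the expanding case of (S).

For the rest of (S), delete $k$ columns and take $t=k/(4\sqrt d)$. The remaining matrix has least singular value at least $k/(4\sqrt d)$. By interlacing, $\Gamma/\sqrt d$ has at most $k$ singular values below $k/(4d)$. A union bound makes this true for all $d^{3/4}\le k<d$, with failure probability at most $2de^{-\sqrt d/32}$.
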